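# Exact simultaneous confidence intervals for ranks by likelihood ratio partitioning: polynomial algorithms and a matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Mohamad, van Zwet, Goeman and Solari construct simultaneous confidence intervals for the ranks of $n$ Gaussian centers by testing every ordering, ties included, with a likelihood ratio (LR) test. Their exact algorithms take exponential time, and their $O(n^3)$ algorithm is an approximation. We calculate the exact intervals in $O(n^3)$ operations when the standard deviations are equal. For arbitrary standard deviations, we give an exact algorithm whose expected running time is polynomial, uniformly over all true centers and standard deviations. Its worst-case running time is $n^{O(\log n)}$. We prove that this order is optimal under the exponential time hypothesis.

## 1 Introduction

League tables of hospitals or schools are built from noisy indicators, so a published rank needs a confidence interval (Goldstein and Spiegelhalter, 1996). Readers usually decide which institutions to look at after seeing the table, so the intervals should hold simultaneously. They must also be computable for tables of more than a few dozen institutions.

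To fix the model, we observe independent variables
$$y_j\sim\mathcal N(\mu_j,\sigma_j^2),\qquad j=1,\dots,n,\tag{1.1}$$
with known $\sigma_j$. We want intervals $[L_i,U_i]$ which jointly contain the ranks of the centers $\mu_i$ with probability at least $1-\alpha$.

Several approaches exist. Bootstrap intervals are simple but unreliable near ties (Hall and Miller, 2009). Simultaneous pairwise comparisons are valid and fast (Al Mohamad et al., 2018a; Mogstad et al., 2024). The approach studied here, due to Al Mohamad et al. (2017), combines the partitioning principle with the LR test. It accumulates many small differences, and it outperformed Tukey's method in their simulations when the centers were close.

Its drawback is the calculation. The central shortcut of Al Mohamad et al. (2017, Proposition 7.1) keeps only the $2^{n-1}$ hypotheses that follow the empirical order, and an $O(n^3)$ algorithm brackets the resulting intervals. These hypotheses do not always suffice (Example 2.1). The later treatment in Al Mohamad et al. (2021) and the package `ICRanks` goes beyond them by permuting the sample. To our knowledge, no exact algorithm faster than exponential was known, even for equal standard deviations.

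We prove four results about the full partitioning procedure.

1. With equal standard deviations, all the exact intervals can be found in $O(n^3)$ operations (Proposition 3.1).
2. With arbitrary standard deviations, $n^{O(\log n)}$ operations always suffice (Proposition 4.1).
3. Under (1.1), the expected number of operations can be made $O(n^{19/2})$, with a constant depending only on $\alpha$ (Proposition 6.2). Brackets of any prescribed accuracy take polynomial time on every sample (Proposition 6.1).
4. Under the exponential time hypothesis, the worst case cannot be reduced to $n^{o(\log n)}$ (Proposition 7.1).

The gain is computational: the intervals are those of the original procedure. We have not optimized the exponent in the third result, and we report no implementation.

Section 2 rewrites the procedure as a least squares problem. Sections 3 and 4 treat equal and different standard deviations. Section 5 bounds the probability of a borderline test, which Section 6 uses to analyze a bracketing algorithm. Section 7 gives the lower bound, with one auxiliary lemma left to the appendix.

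## 2 The partitioning procedure as a least squares problem

Fix $\alpha\in(0,1)$ and let $n\ge2$. Let $c_d$ be the $1-\alpha$ quantile of $\chi^2(d)$, with $c_0=0$. These values increase with $d$, and $c_d\le d/\alpha$ by Markov's inequality. We regard them as given. An operation is an arithmetic operation, a comparison or a square root. We label the centers so that $y_1<\dots<y_n$, which is possible almost surely.

Put $w_j=\sigma_j^{-2}$ and $Q(\theta)=\sum_jw_j(y_j-\theta_j)^2$. For a set $B$ of indices, write $w(B)$ for its total weight, $\bar y_B$ for its weighted mean, and
$$S(B)=\sum_{j\in B}w_j(y_j-\bar y_B)^2,\qquad S(\emptyset)=0.$$
We write $(a,b]$ for $\{a+1,\dots,b\}$.

A hypothesis $H$ divides the centers into $l$ blocks of equal centers and orders the blocks strictly. It is not rejected when $LR(H)=\inf_HQ\le c_{n-l}$. Under $H$, center $i$ occupies the ranks from $1+\#\{j:\mu_j<\mu_i\}$ to $\#\{j:\mu_j\le\mu_i\}$.

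**Definition 2.1.** The *exact interval* $[L_i,U_i]$ is the smallest interval containing the ranks of center $i$ under every unrejected hypothesis.

Since $L_i(y)=n+1-U_i(-y)$ for each center, we only discuss upper endpoints. Let $k(\theta)$ be the number of distinct coordinates of $\theta$. For $1\le k,r\le n$, define
$$\Theta_{i,k,r}=\{\theta:\ k(\theta)\le k,\ \#\{j:\theta_j\le\theta_i\}\ge r\},\qquad F_{i,k,r}=\min_{\Theta_{i,k,r}}Q.$$
The set $\Theta_{i,k,r}$ is nonempty and closed, so the minimum exists.

**Lemma 2.1.** $U_i\ge r$ if and only if $F_{i,k,r}\le c_{n-k}$ for some $k$.

*Proof.* An unrejected $H$ with $l$ blocks which gives center $i$ a rank of at least $r$ lies in $\Theta_{i,l,r}$. Hence $F_{i,l,r}\le LR(H)\le c_{n-l}$. Conversely, a minimizer for $F_{i,k,r}\le c_{n-k}$ belongs to a hypothesis $H$ with $l\le k$ blocks, and $LR(H)\le c_{n-k}\le c_{n-l}$. ∎

**Lemma 2.2.** Let $\theta$ attain $F_{i,k,r}$ and let $B=\{j:\theta_j=\theta_i\}$. Then $\theta_i=\bar y_B$. Replacing the value on $B$ by any $t\ge\theta_i$ keeps the vector in $\Theta_{i,k,r}$ and adds $w(B)(t-\theta_i)^2$ to $Q$.

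*Proof.* A small move of the common value on $B$, in either direction, preserves both constraints. So this value is $\bar y_B$. Any upward move also preserves them, and expanding the squares gives the increase. ∎

**Remark 2.1.** Coverage follows from Al Mohamad et al. (2018b, Proposition 2.1). Applied to the closure of the true hypothesis, it says that the constrained maximum likelihood estimate $\hat\theta$ satisfies $Q(\hat\theta)\le c_{n-k(\hat\theta)}$ with probability at least $1-\alpha$. The set-ranks of $\hat\theta$ contain those of $\mu$, so Lemma 2.1 applies.

**Example 2.1.** Take $\alpha=0.05$, $\sigma_j=1$ and $y=(0,\,0.1,\,0.2,\,3.4)$. The hypothesis $\mu_2=\mu_3<\mu_1=\mu_4$ has $LR=5.785<c_2\approx5.99$, so $U_1=4$. Among the hypotheses following the empirical order, only complete equality gives rank 4 to center 1. It is rejected, since $LR=8.1875>c_3\approx7.81$. The shortcut misses this rank because pooling adjacent violators orders the block means, but not the individual observations.

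The omission can destroy coverage. Let $\mu=(2\delta,0,\delta)$ and $\sigma=(1,\delta^2,\delta^2)$, with $\delta\downarrow0$. With probability tending to $1/2$, the largest center has the smallest observation and complete equality is rejected. The shortcut then excludes its true rank.

## 3 The equal sigma case: a cubic algorithm

Assume here that all $\sigma_j$ are equal. Let $G_q(A)$ be the least value of $S(A_1)+\dots+S(A_q)$ over partitions of $A$ into $q$ nonempty groups. Here $1\le q\le|A|$, or $q=0$ if $A$ is empty.

We use two facts on one-dimensional clustering (Wu, 1991; Aggarwal et al., 1994; see Grønlund et al., 2017, Sections 2.2 and 2.4):

- For a sorted list of at most $n$ numbers, the values $G_q(A)$ for all prefixes $A$ and all $q$ can be calculated in $O(n^2)$ operations.
- The sequence $q\mapsto G_q(A)$ is convex.

Call a pair $i<b$ *good* if there are $a\in\{0,\dots,b-1\}$ and $q,q'$ such that $B=\{i\}\cup(a,b]$ satisfies $y_a\le\bar y_B$ (with $y_0=-\infty$) and
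$$G_q\big((0,a]\setminus\{i\}\big)+S(B)+G_{q'}\big((b,n]\big)\le c_{n-1-q-q'}.\tag{3.1}$$

**Lemma 3.1.** We have $i\le U_i$ for all $i$, and $U_1\le\dots\le U_n$. If $(i,b)$ is good, then $U_i\ge b$. If $U_i>i$, then $(i,U_i)$ is good.

*Proof.* The vector $\theta=y$ shows that $U_i\ge i$. Take a vector certifying the rank $U_i$ in Lemma 2.1. If $\theta_{i+1}\ge\theta_i$, it certifies the same rank for center $i+1$. Otherwise, exchanging these two coordinates lowers $Q$ and gives such a certificate. Thus $U_i\le U_{i+1}$.

If $(i,b)$ is good, give each group in (3.1) its mean. The groups in the first term have means at most $y_a\le\bar y_B$. So coordinates $1,\dots,b$ are at most $\theta_i$, and $U_i\ge b$.

Finally let $b=U_i>i$, and let $\theta$ attain $F_{i,k,b}\le c_{n-k}$. By maximality of $b$, exactly $b$ coordinates are at most $t=\theta_i$. Permuting the coordinates other than $i$ preserves the constraints, so by the rearrangement inequality we may take them nondecreasing. The coordinates at most $t$ are then $1,\dots,b$.

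If $\theta_j<t$, then $y_j<t$, since otherwise moving $\theta_j$ to $t$ lowers $Q$. Let $a$ be the largest index with $\theta_a<t$, or $0$ if there is none. The block of $i$ is $B=\{i\}\cup(a,b]$, and $y_a<t=\bar y_B$ by Lemma 2.2. If $a=b$, this would say $y_b<y_i$, so $a<b$. The level sets of $\theta$ now give (3.1), with $q+q'+1=k(\theta)$. ∎

> **Algorithm 1.** Start with $b=n$. For $i=n,n-1,\dots,1$, decrease $b$ until either $b=i$ or $(i,b)$ is good, and output $U_i=b$.

**Proposition 3.1.** With equal standard deviations, Algorithm 1 finds all the exact upper endpoints in $O(n^3)$ operations.

*Proof.* By Lemma 3.1, the search for center $i$ starts at some $b\ge U_i$ and stops at $U_i$. At most $2n$ pairs are examined in total.

For each $i$, tabulating the first and third terms of (3.1) costs $O(n^2)$. For fixed $(i,b,a)$, we need their least sum for every value of $q+q'$. Both sequences are convex, so merging their sorted increments gives all these sums in $O(n)$ operations. Each pair $(i,b)$ therefore costs $O(n^2)$. ∎

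## 4 The different sigma case

The rearrangement argument now fails. An imprecise center can join the block of $i$ from far away, passing over precise ones. We first hold $\theta_i$ fixed and study
$$h_{i,k,r}(t)=\min\{Q(\theta):\theta\in\Theta_{i,k,r},\ \theta_i=t\}.$$

### 4.1 A shortcut when the position of one center is fixed

To the right of $t$, this is weighted clustering with individual exclusion costs. That problem was solved in polynomial time by Yu and Jin (2026), following Dupin and Nielsen (2023). We use the same two devices, intervals of indices and sorted gains, arranged so that the candidate groups do not depend on $t$.

For each $u$ at which the numbers $w_j(y_j-u)$ are distinct, sort the indices by these numbers. Let $\mathcal A$ consist of all initial and final segments of these orderings, including $\emptyset$. Two of the lines $u\mapsto w_j(y_j-u)$ cross at most once. As $u$ increases, the ordering therefore undergoes at most $\binom n2$ adjacent transpositions, each changing one initial segment. So $|\mathcal A|=O(n^2)$, and direct enumeration lists $\mathcal A$ in $O(n^4)$ operations.

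Fix $i$. A *link* is a triple $(a,b,K)$ with $0\le a<b\le n$ and $K=(A\cap(a,b])\setminus\{i\}$ for some $A\in\mathcal A$. It is *active* if $K\ne\emptyset$. Its *load* is $\#\{j\in K:y_j>t\}$, and its *cost* is
$$S(K)+\sum_{j\in(a,b]\setminus K}w_j(y_j-t)^2.\tag{4.1}$$
A *chain* is a sequence of links whose intervals partition $(0,n]$.

**Lemma 4.1.** $h_{i,k,r}(t)$ is the least total cost of a chain with at most $k-1$ active links and total load at most $n-r$.

*Proof.* Given such a chain, set $\theta_j=\bar y_K$ on each $K$ and $\theta_j=t$ elsewhere. Then $Q(\theta)$ equals the cost. Reset to $t$ every coordinate with $y_j\le t<\theta_j$. This does not increase $Q$, and every coordinate still above $t$ is counted in the load. The resulting vector is feasible for $h_{i,k,r}(t)$.

Conversely, let $\theta$ attain $h_{i,k,r}(t)$ and put $J=\{j:\theta_j\ne t\}$. For $j\in J$, we have $\theta_j>t$ if and only if $y_j>t$. Otherwise resetting $\theta_j$ to $t$ would preserve the constraints and lower $Q$.

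Attach each index with $y_j>t$ to the nearest value of $\theta$ above $t$, and each other index to the nearest value below $t$. Break ties toward the smaller value. If $\theta$ has no value on one side, the indices on that side avoid $J$, and we cover them by an inactive link. The indices attached to a value $v$ form an interval $I_v$, and
$$Q(\theta)\ge\sum_jw_j(y_j-t)^2-\sum_v\ \sum_{j\in J\cap I_v}2(v-t)\,w_j\Big(y_j-\frac{t+v}2\Big).$$

Replace $J\cap I_v$ by a subset $K_v\subset I_v\setminus\{i\}$ of the same size which maximizes the inner sum. This subset consists of the largest or the smallest values of $w_j(y_j-u)$ at $u=(t+v)/2$. Breaking ties by perturbing $u$, we may take $K_v=(A\cap I_v)\setminus\{i\}$ with $A\in\mathcal A$.

The load is unchanged, because $I_v$ lies on one side of $t$. Replacing $v$ by $\bar y_{K_v}$ can only lower the cost. We obtain a chain of the required kind with cost at most $Q(\theta)$. ∎

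Chains are paths in an acyclic graph with $N=O(n^3)$ nodes. A node records the last index covered, the number of active links and the total load.

**Lemma 4.2.** For fixed $i$ and $t$, all the values $h_{i,k,r}(t)$ can be calculated in $O(n^5)$ operations.

*Proof.* There are $O(n^4)$ links. With prefix sums for each $A\in\mathcal A$, each cost and load takes $O(1)$ operations. Keep the cheapest link for each choice of $a$, $b$, load and activity. This leaves $O(n^3)$ links, each giving $O(n^2)$ edges. One pass through the graph finds all shortest paths from the initial node. ∎

### 4.2 Letting the position vary

We now apply the doubling argument of Gusfield (1980), which Gajjar and Radhakrishnan (2019) extended to polynomial edge lengths.

**Proposition 4.1.** For any sample and any standard deviations, the exact intervals can be calculated in $n^{O(\log n)}$ operations.

*Proof.* Fix $i$, and restrict $t$ to one of the $n+1$ intervals on which $\{j:y_j>t\}$ is constant. The graph containing all links is then fixed, and its edge lengths (4.1) are polynomials in $t$ of degree at most two. Two distinct such polynomials meet at most twice. So the lower envelope of $M$ of them has at most $2M-1$ pieces, which can be found in time polynomial in $M$.

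For each pair of nodes, keep a list of lengths of paths with at most $2^s$ edges, whose lower envelope is the shortest such length. Let $M_s$ bound the sizes of these lists. We can take $M_0=O(n^2)$.

To pass to $s+1$, consider each intermediate node. The two corresponding envelopes have a common refinement with at most $4M_s$ pieces. Add the sum of the two polynomials on each piece to the new list. Thus $M_{s+1}\le4NM_s$.

A chain has at most $n$ links, so $\lceil\log_2n\rceil$ rounds suffice. We obtain each $h_{i,k,r}$ as an explicit piecewise quadratic function with $n^{O(\log n)}$ pieces. Its infimum is $F_{i,k,r}$, and Lemma 2.1 gives $U_i$. ∎

## 5 A note on the probability of a borderline test

The choice $k=n$ in Lemma 2.1 gives exactly the ranks $r\le i$. Hence
$$U_i=\max\big(\{i\}\cup\{r:D_{i,r}\le0\}\big),\qquad D_{i,r}=\min_{k<n}\,(F_{i,k,r}-c_{n-k}).\tag{5.1}$$
An approximation of $D_{i,r}$ determines its sign unless $D_{i,r}$ is near zero. A union bound over hypotheses is too weak to control this event. The next bound does not depend on their number.

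**Lemma 5.1.** Let $X\sim\mathcal N(m,I_n)$. Let $A_1,\dots,A_p\subset\mathbb R^n$ be nonempty and closed, and let $0<\underline c\le\gamma_k\le\overline c$. Put $D(x)=\min_k\{\operatorname{dist}(x,A_k)^2-\gamma_k\}$. For every $m$ and every $\varepsilon>0$,
$$\mathbb P(|D(X)|\le\varepsilon)\le\frac{4\varepsilon\,(n+\sqrt{2n\overline c})}{\underline c}.$$

*Proof.* We may assume $\varepsilon\le\underline c/2$, since otherwise the bound exceeds one. The function $D(x)-\|x\|^2$ is a real-valued infimum of affine functions, so it is concave. Thus $D$ is locally Lipschitz and differentiable almost everywhere.

At a point $x$ of differentiability, choose $k$ and $a\in A_k$ attaining $D(x)$. The function $\|\cdot-a\|^2-\gamma_k$ touches $D$ from above at $x$. Therefore $\nabla D(x)=2(x-a)$ and
$$4(D+\underline c)\le\|\nabla D\|^2\le4(D+\overline c).\tag{5.2}$$
In particular, $\nabla D$ grows at most linearly.

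Let $D_\eta$ be the convolution of $D$ with a standard mollifier of radius $\eta$. Concavity gives $\Delta D_\eta\le2n$, and $\nabla D_\eta\to\nabla D$ almost everywhere as $\eta\to0$.

Choose a nonincreasing $C^1$ function $g$ with bounded derivative such that $0\le g\le4\varepsilon$, $g'=-1$ on $[-\varepsilon,\varepsilon]$, and $g=0$ on $[2\varepsilon,\infty)$. The field $g(D)\nabla D_\eta$ is locally Lipschitz, and it and its derivatives grow at most polynomially. Gaussian integration by parts gives, with all functions evaluated at $X$,
$$\begin{aligned}\mathbb E\big[-g'(D)\langle\nabla D,\nabla D_\eta\rangle\big]&=\mathbb E\big[g(D)\big(\Delta D_\eta-\langle X-m,\nabla D_\eta\rangle\big)\big]\\&\le\mathbb E\big[g(D)\big(2n+\|X-m\|\,\|\nabla D_\eta\|\big)\big].\end{aligned}$$

Let $\eta\to0$ in the first and last expressions, by dominated convergence. By (5.2), the first limit is at least $2\underline c\,\mathbb P(|D|\le\varepsilon)$. Where $g(D)>0$, (5.2) gives $\|\nabla D\|^2\le8\overline c$. So the last limit is at most $4\varepsilon(2n+\sqrt{8n\overline c})$. ∎

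## 6 Bracketing: an exact algorithm of polynomial expected complexity

For $s=0,1,\dots$, put $\varepsilon_s=n4^{-s}$ and
$$\mathcal T_s=\big\{y_j+u\,2^{-s}\sigma_j:\ 1\le j\le n,\ u\in\mathbb Z,\ |u|\le2^s\sqrt{c_{n-1}}+1\big\}.$$
Each observation carries a grid at its own scale. Consequently $|\mathcal T_s|=O(n^{3/2}2^s)$, whatever the range of the data or of the standard deviations.

> **Algorithm 2.** At stage $s=0,1,\dots$, use Lemma 4.2 to calculate, for all $i$ and $r$,
> $$\tilde D_{i,r}=\min_{k<n}\ \min_{t\in\mathcal T_s}\ \big(h_{i,k,r}(t)-c_{n-k}\big).$$
> Put $\underline U_i=\max(\{i\}\cup\{r:\tilde D_{i,r}\le0\})$ and $\overline U_i=\max(\{i\}\cup\{r:\tilde D_{i,r}\le\varepsilon_s\})$. Stop when $\underline U_i=\overline U_i$ for every $i$.

**Proposition 6.1.** Stage $s$ costs $O(n^{15/2}2^s)$ operations and gives $\underline U_i\le U_i\le\overline U_i$. The value $\overline U_i$ is at most the exact endpoint for the critical values $c_d+\varepsilon_s$. If the algorithm does not stop at stage $s$, then $|D_{i,r}|\le\varepsilon_s$ for some $(i,r)$.

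*Proof.* The stage uses Lemma 4.2 $n|\mathcal T_s|$ times, which gives the cost. Clearly $\tilde D_{i,r}\ge D_{i,r}$. We claim that
$$D_{i,r}\le0\quad\Longrightarrow\quad\tilde D_{i,r}\le D_{i,r}+\varepsilon_s.\tag{6.1}$$
Take $k$ and $\theta$ attaining $D_{i,r}\le0$. Let $B$ be the block of $i$, and let $j$ have the largest weight in $B$. Since $w_j(y_j-\theta_i)^2\le Q(\theta)\le c_{n-1}$, some $t\in\mathcal T_s$ lies in $[\theta_i,\theta_i+2^{-s}\sigma_j]$. By Lemma 2.2, moving $B$ to $t$ is feasible and adds at most $nw_j\cdot4^{-s}\sigma_j^2=\varepsilon_s$. This proves (6.1).

The statements on endpoints now follow from (5.1). If $\underline U_i<\overline U_i=r$, then $0<\tilde D_{i,r}\le\varepsilon_s$. Hence $D_{i,r}\le\varepsilon_s$, and (6.1) gives $D_{i,r}>-\varepsilon_s$. ∎

For any $\varepsilon\in(0,1]$, a single stage therefore gives valid intervals in $O(n^8/\sqrt\varepsilon)$ operations. They are no wider than those obtained by raising each critical value by $\varepsilon$.

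**Proposition 6.2.** Under (1.1), Algorithm 2 stops almost surely and returns the exact endpoints. Its expected number of operations is at most $C_\alpha n^{19/2}$ for all $\mu$ and $\sigma$. Interleaving it with the algorithm of Proposition 4.1 gives an exact algorithm with expected cost $O(n^{19/2})$ and worst-case cost $n^{O(\log n)}$.

*Proof.* The event that some $|D_{i,r}|$ is at most $\varepsilon_s$ does not depend on the labeling, so we use the original, unsorted labels. In the coordinates $X_j=y_j/\sigma_j$, each $F_{i,k,r}$ is the squared distance from $X$ to a fixed closed set.

Lemma 5.1, with $\underline c=c_1$ and $\overline c=c_{n-1}$, gives $\mathbb P(|D_{i,r}|\le\varepsilon_s)=O(n\varepsilon_s)$. Summing over the $n^2$ pairs, stage $s+1$ is reached with probability $O(n^44^{-s})$. The expected cost is therefore at most a constant depending on $\alpha$ times
$$\sum_{s\ge0}n^{15/2}\,2^s\min(1,n^44^{-s})=O(n^{19/2}).$$
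Alternating the steps of two algorithms costs at most a constant times the smaller running time. ∎

## 7 A lower bound on the worst-case complexity

We now count bit operations and take $\alpha$, $y_j$ and $\sigma_j^2$ rational. We use the following consequence of the exponential time hypothesis (ETH): 3-colorability of graphs with $v$ vertices cannot be decided in time $2^{o(v)}$ (Impagliazzo et al., 2001).

The reduction passes through an auxiliary *path problem*. Its input consists of integers $a_\tau(p)$ and $b_\tau(p)$ for $1\le\tau\le L$ and $0\le p\le L$. A path is a sequence with $p_0=0$ and $p_\tau-p_{\tau-1}\in\{0,1\}$. The instance is *positive* if some path satisfies
$$\Psi(p):=\sum_\tau a_\tau(p_\tau)-\Big(\sum_\tau b_\tau(p_\tau)\Big)^2\le0.$$

**Lemma 7.1.** Given a graph with $N$ vertices and an integer $k\ge2$, one can construct in time $2^{O(k)}N^{O(1)}$ an instance of the path problem which is positive if and only if the graph has a clique of size $k$.

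This tool is proved in the appendix. Our task here is to realize the path problem with a Gaussian sample.

**Lemma 7.2.** Given an instance of the path problem, one can construct in polynomial time a sample of size $n=O(L^2)$, its variances, a center $i$ and a rank $r$ such that $U_i\ge r$ if and only if the instance is positive.

*Proof.* Padding with zero tables, assume that $L$ exceeds a constant depending on $\alpha$. Let $M\ge L$ be an integer bounding all $|a_\tau(p)|$ and $|b_\tau(p)|$. Put $Z=CM^4$ and $W=Z^{C'}$, where $C$ and then $C'$ are sufficiently large integer constants.

*Step 1: the sample.* There are $k_0=3L+2$ *heavy* points:

- the target $i$, at $0$, with weight $WZ^2$;
- anchors $s=1,\dots,3L+1$, at $z_s=Z+2s$, each with weight $W$.

There are also $7L^2$ *light* points. Each has a binary variable $x_j$ describing the heavy point it joins. Each also has a parameter $\gamma_j$, chosen in Step 2 independently of $W$. They are of two kinds.

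*Spacers* encode the path. For each gap $s=1,\dots,3L$ there are $L$ spacers of weight $1$, at $z_s+1+\gamma_j/(4W)$. A spacer joins anchor $s$ if $x_j=1$ and anchor $s+1$ if $x_j=0$. The first squared distance exceeds the second by $\gamma_j/W$.

*Sensors* transmit the tables $b_\tau$ to the target. For each $(\tau,h)\in\{1,\dots,L\}^2$ there are four sensors. Their home anchors are $3\tau-1,3\tau,3\tau,3\tau$, and they carry the respective numbers $f_j=\eta,\eta,-\eta,-\eta$, where
$$\eta=\frac{Z}{2z_{3\tau-1}z_{3\tau}}+\frac{b_\tau(h)-b_\tau(h-1)}{4Z^2}.$$
For a sensor whose home is at $z$, put $\kappa_j=Z/z-f_j$, and define $w_j$ and $y_j$ by
$$w_j(y_j-z)=f_j,\qquad w_jy_j=\kappa_j+\frac{\gamma_j}{zW}.$$
The sensor joins the target if $x_j=1$ and its home if $x_j=0$. Adding the two equations and multiplying by $z$ gives
$$w_jy_j^2-w_j(y_j-z)^2=Z+\gamma_j/W.\tag{7.1}$$
Up to factors $1+O(M/Z)$, the numbers $|f_j|$, $\kappa_j$, $w_j$ and $|y_j-z|$ equal $1/(2Z)$, $1$, $1/Z$ and $1/2$.

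*Step 2: choice of the $\gamma_j$.* In this step all implicit constants are absolute. Let $q_s$ count the spacers of gap $s$ with $x_j=1$, and let $q_0=0$. Put
$$P_1=q_1,\qquad P_s=q_{s-1}+q_s-L\quad(2\le s\le3L),\qquad P_{3L+1}=q_{3L}-L.$$
Let $N_s$ be the sum of $f_j(1-x_j)$ over the sensors with home $s$. The following function will be the coefficient of $1/W$ in the sum of squares:
$$\mathcal E(x)=\sum_j\gamma_jx_j-\sum_s(P_s+N_s)^2-Z^{-2}\Big(\sum_{\rm sensors}\kappa_jx_j\Big)^2.$$

Let $e_s=1$ if $s\equiv1\pmod3$ and $e_s=0$ otherwise, and define
$$E_0=\sum_{s=1}^{3L}(q_s-q_{s-1})(q_s-q_{s-1}-e_s).$$
This nonnegative integer vanishes exactly when there is a path $p$ with $q_{3\tau-2}=q_{3\tau-1}=q_{3\tau}=p_\tau$ for all $\tau$. The products $q_{s-1}q_s$ cancel in $E_0+\sum_sP_s^2$. So this sum equals $\sum_{s=1}^{3L}\phi_s(q_s)$, for quadratics $\phi_s$ with leading coefficients at least $3$.

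For a sensor of type $(\tau,h)$ with home $s(j)$, put $\vartheta_j=2h-1-L$ and $\gamma_j=-2f_j\vartheta_j$. The four $f_j$ of each type sum to zero, so
$$E_1:=\sum_{\rm sensors}\gamma_jx_j-\sum_s(2P_sN_s+N_s^2)=-2\sum_{\rm sensors}f_j(1-x_j)(P_{s(j)}-\vartheta_j)-\sum_sN_s^2.\tag{7.2}$$

When $E_0=0$, the number $P_{s(j)}-\vartheta_j=2(p_\tau-h)+1$ is an odd integer. Call the sensor *correct* if $x_j=0$ holds exactly when $f_j\,(2(p_\tau-h)+1)>0$.

Suppose $E_0=0$ and all sensors are correct. Of the four sensors of type $(\tau,h)$, the positive pair joins the target if $h>p_\tau$, and the negative pair joins it if $h\le p_\tau$. So exactly $2L^2$ sensors join the target. Switching from the positive to the negative pair changes $\sum\kappa_jx_j$ by
$$4\eta-\frac{2Z}{z_{3\tau-1}z_{3\tau}}=\frac{b_\tau(h)-b_\tau(h-1)}{Z^2}.$$
These changes telescope, and we get
$$\sum_{\rm sensors}\kappa_jx_j=\kappa_*+Z^{-2}\sum_\tau b_\tau(p_\tau),\qquad\kappa_*=\sum_{f_j>0}\kappa_j-Z^{-2}\sum_\tau b_\tau(0).\tag{7.3}$$
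In the same situation $E_1=\sum_\tau g_\tau(p_\tau)$, where $g_\tau$ collects the terms on the right of (7.2) with homes $3\tau-1$ and $3\tau$. This expression defines $g_\tau$ on all of $\{0,\dots,L\}$, and $|g_\tau|=O(L^2/Z)$.

Now put
$$\tilde\phi_{3\tau}=\phi_{3\tau}-g_\tau+Z^{-6}a_\tau+2Z^{-4}\kappa_*b_\tau,$$
and $\tilde\phi_s=\phi_s$ for the other gaps. The perturbations are $O(L^2/Z)$, so each $\tilde\phi_s$ is convex on $\{0,\dots,L\}$. Give the $u$-th spacer of gap $s$ the parameter $\gamma_j=\tilde\phi_s(u)-\tilde\phi_s(u-1)$.

Put $\mathcal E_*=-\sum_s\tilde\phi_s(0)-Z^{-2}\kappa_*^2$. By convexity,
$$\mathcal E(x)-\mathcal E_*\ge E_0+\Big(E_1-\sum_\tau g_\tau(q_{3\tau})\Big)+Z^{-2}E_2,\tag{7.4}$$
with equality when the spacers with $x_j=1$ come first in each gap. Here
$$E_2=Z^{-4}\sum_\tau a_\tau(q_{3\tau})+2Z^{-2}\kappa_*\sum_\tau b_\tau(q_{3\tau})+\kappa_*^2-\Big(\sum_{\rm sensors}\kappa_jx_j\Big)^2=O(L^4).$$
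There are three cases for the right side of (7.4).

- If $E_0\ge1$, it is at least $1-O(L^3/Z)\ge1/2$.
- If $E_0=0$ and some sensor is incorrect, each incorrect sensor raises the first term on the right of (7.2) by at least $2|f_j|\ge0.9/Z$. Since $\sum_sN_s^2=O(L^3/Z^2)$, the right side of (7.4) is at least $0.9/Z-O(L^4/Z^2)\ge1/(2Z)$.
- If $E_0=0$ and all sensors are correct, it equals $Z^{-6}\Psi(p)$, by (7.3).

A positive instance therefore has an $x$ with $\mathcal E(x)\le\mathcal E_*$ in which exactly $2L^2$ sensors join the target. In a negative instance, $\mathcal E(x)\ge\mathcal E_*+Z^{-6}$ for every $x$.

*Step 3: the sums of squares.* From now on, implicit constants are bounded by a fixed power of $Z$ and do not depend on $W$. Let $r=2L^2+1$ and $F_k=F_{i,k,r}$. Let $C_0$ be the total weighted squared distance from the light points to the anchors they join when $x=0$. Then $2L^2\le C_0\le4L^2$. Put
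$$\Gamma_0=2L^2Z+C_0,\qquad\Gamma=\Gamma_0+\frac{\mathcal E_*+Z^{-6}/2}{W}.$$

Consider a partition into $k_0$ groups, each containing one heavy point, with at least $2L^2$ light points in the target's group. A group formed by a heavy point at $z$ of weight $W'$ and a set $B$ of light points has sum of squares
$$\sum_{j\in B}w_j(y_j-z)^2-\frac{\big(\sum_{j\in B}w_j(y_j-z)\big)^2}{W'+w(B)}.$$
If the partition is described by some $x$ in which exactly $2L^2$ sensors join the target, (7.1) shows that its total sum of squares is
$$\Gamma_0+\mathcal E(x)/W+O(W^{-2}).$$

Every other such partition has total at least $\Gamma_0+1/Z-O(1/W)$. To see this, charge each light point its term in $C_0$, plus $Z$ if it joins the target. Its weighted squared distance is at least this charge minus $O(1/W)$. A sensor at a wrong anchor exceeds its charge by at least $1/Z$. A spacer at a nonadjacent anchor or at the target exceeds it by at least $1$. Each point joining the target beyond the first $2L^2$ adds $Z$ to the total charge.

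Now let $\theta\in\Theta_{i,k,r}$ satisfy $Q(\theta)\le2\Gamma$. Its heavy coordinates lie within $O(W^{-1/2})$ of their observations. So they are distinct, and $\theta_i$ is the smallest of them. This forces $k\ge k_0$. If $k=k_0$, the level sets of $\theta$ form a partition of the kind just considered. For any $k$, at least $2L^2$ light coordinates are at most $\theta_i$, and each contributes at least $Z-O(W^{-1/2})$ to $Q$.

Conversely, the group means of any partition considered above form a vector of $\Theta_{i,k_0,r}$. With Step 2, we obtain
$$\begin{aligned}F_k&>2\Gamma&&\text{for }k<k_0,\\F_k&\ge2L^2Z-1\ge(1-3/Z)\,\Gamma&&\text{for }k>k_0,\\F_{k_0}&\le\Gamma-Z^{-6}/(4W)&&\text{in a positive instance},\\F_{k_0}&\ge\Gamma+Z^{-6}/(4W)&&\text{in a negative instance}.\end{aligned}\tag{7.5}$$

*Step 4: the critical values.* Let $d=n-k_0=7L^2$, and let $\zeta$ be the standard normal $1-\alpha$ quantile. The Cornish–Fisher expansion
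$$c_d=d+\zeta\sqrt{2d}+\tfrac23(\zeta^2-1)+o(1)$$
gives $c_{n-1}\le\frac32c_d$ and $c_{d-1}\le(1-\frac1{2d})c_d$ for large $L$.

Multiply all weights by a rational $\nu$ with $|\nu\Gamma/c_d-1|\le W^{-2}$. This requires $O(\log W)$ digits of $c_d$, which are found in polynomial time by bisection and the power series of the incomplete gamma function. Since $Z>8d$, (7.5) gives $\nu F_k>c_{n-k}$ for all $k\ne k_0$. It also gives $\nu F_{k_0}\le c_d$ exactly when the instance is positive. Lemma 2.1 yields the claimed equivalence.

All these comparisons hold with relative margin greater than $W^{-2}$. Moving each observation by at most $W^{-3}$ changes each distance $\sqrt{F_k}$ by $O(W^{-5/2})$. We may therefore also make the observations distinct. ∎

**Proposition 7.1.** Fix a rational $\alpha\in(0,1)$. Under ETH, no algorithm calculates the exact intervals for all inputs with $n$ centers and $\ell$ bits in time $n^{o(\log n)}\ell^{O(1)}$.

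*Proof.* Split the vertices of a graph with $v$ vertices into $k=\lceil\sqrt v\rceil$ groups of size at most $k$. Form a new graph whose vertices are the proper 3-colorings of single groups, and join compatible colorings of different groups. It has at most $k3^k$ vertices. It has a $k$-clique exactly when the original graph is 3-colorable.

Lemmas 7.1 and 7.2 turn it into a ranking problem in time $2^{O(\sqrt v)}$, so $n$ and $\ell$ are both $2^{O(\sqrt v)}$. The supposed algorithm would decide 3-colorability in time $2^{o(v)}$. ∎

**Remark 7.1.** By the margin in Step 4, the lower bound also holds when rational approximations of the critical values are part of the input. In that setting, Proposition 4.1 takes $n^{O(\log n)}\ell^{O(1)}$ bit operations, because its polynomials are sums of at most $n$ costs (4.1) and its breakpoints are roots of their differences. The two bounds thus match in the same model, up to the constant in the exponent.

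## Appendix A: More details on the path problem

We prove Lemma 7.1. Separated scales and repeated copies of a subpath are the devices behind the parametric shortest path constructions of Carstensen (1983), Mulmuley and Shah (2001) and Gajjar and Radhakrishnan (2019). Here they force distant parts of a path to repeat the same choices.

**The encoding.** Number the vertices $0,\dots,N-1$, and give vertex $v$ the label $v+2Nv^2$, which is less than $A:=2N^3$. A sum of two labels determines $v+v'$ and $v^2+v'^2$, and hence the unordered pair of vertices.

Let $L=(2^k-1)A$, and cut the path into batches $m=1,\dots,2^k-1$ of $A$ steps. If $m=2^{j-1}(2q+1)$, give batch $m$ the level $\lambda(m)=j$, the sign $s_m=(-1)^q$ and the weight $\omega_m=2^{j-k}$. Within each level, the signs alternate and the weights sum to one.

Let $\xi_{m,u}$ be the $u$-th increment of batch $m$ if $s_m=1$, and one minus that increment if $s_m=-1$. Put
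$$d_m=\sum_u\xi_{m,u},\qquad R_m=\sum_{m'\le m}s_{m'}d_{m'},\qquad\bar d_j=\sum_{\lambda(m)=j}\omega_md_m.$$
The difference $R_m-p_{mA}$ is constant. Hence every function of a single $R_m$, and every affine function of the $\xi_{m,u}$, has the form $\sum_\tau a_\tau(p_\tau)$.

Call level $j$ *constant* if all its $d_m$ are equal. For $j<\lambda(m)$, define
$$X_{m,j}=s_m\,s_{m+2^{j-1}}\big(R_{m+2^j-1}^2-R_m^2-R_{m-2^j}^2+R_{m-1}^2\big).$$
Suppose that levels $1,\dots,j$ are constant, and write $s=s_{m+2^{j-1}}$. The $2^j-1$ batches following $m$ have levels at most $j$. Those below level $j$ cancel in pairs, and the single batch of level $j$ has sign $s$. The same holds for the $2^j-1$ batches preceding $m$, with sign $-s$. Thus $R_{m+2^j-1}=R_m+s\bar d_j$ and $R_{m-2^j}=R_{m-1}+s\bar d_j$, which gives
$$X_{m,j}=2\,\bar d_j\,d_m.\tag{A.1}$$

Level $j$ occurs $\lfloor m/2^j+1/2\rfloor$ times among the first $m$ batches. So if all levels are constant, then $R_{2^j-1}=\bar d_j$, and $R_{2^l-2^j}=\bar d_j+\bar d_l$ for $j<l$.

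Let $V$ count the $j$ for which $R_{2^j-1}$ is not a label, together with the pairs $j<l$ for which $R_{2^l-2^j}$ is not the sum of the labels of an edge. When all levels are constant, $V=0$ exactly when $\bar d_1,\dots,\bar d_k$ label a $k$-clique.

**The objective.** With $\epsilon=1/(4^{k+1}k^2L^2)$, define
$$\Psi_0=V+\sum_m\omega_m\epsilon^{2\lambda(m)}\sum_u(2u-1)\xi_{m,u}+\sum_m\sum_{j<\lambda(m)}\omega_m\epsilon^{j+\lambda(m)}X_{m,j}-\Big(\sum_j\epsilon^j\bar d_j\Big)^2.$$
Then $\Psi=(2^k\epsilon^{-k})^2\Psi_0$ is an instance of the path problem with integer tables, and it can be constructed in time $2^{O(k)}N^{O(1)}$.

We have $\sum_u(2u-1)\xi_{m,u}\ge d_m^2$, with equality when the ones come first. Therefore
$$\Psi_0\ge V+\sum_j\epsilon^{2j}v_j+\sum_{j<l}\epsilon^{j+l}\Delta_{jl},\tag{A.2}$$
with equality when the ones come first in every batch, where
$$v_j=\sum_{\lambda(m)=j}\omega_m(d_m-\bar d_j)^2,\qquad\Delta_{jl}=\sum_{\lambda(m)=l}\omega_mX_{m,j}-2\bar d_j\bar d_l.$$
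Since $|R_m|\le L$, we have $|\Delta_{jl}|\le4L^2$. By (A.1), $\Delta_{jl}=0$ whenever levels $1,\dots,j$ are constant.

Suppose that $h$ is the first nonconstant level. Then $v_h\ge4^{-k}$, because it is the variance of at most $2^k$ integers which are not all equal. Every nonzero $\Delta_{jl}$ has $j+l\ge2h+1$. Hence
$$\Psi_0\ge\epsilon^{2h}\big(4^{-k}-2k^2L^2\epsilon\big)>0.$$

If all levels are constant, the right side of (A.2) equals $V$. So $\Psi_0\le0$ forces a $k$-clique. Conversely, given a $k$-clique, let every $d_m$ of level $j$ be the label of its $j$-th vertex, and put the ones first in each batch. This gives $\Psi_0=0$. ∎
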